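# Online learning in Optimality Theory converges efficiently under hidden structure of bounded dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorems for online learning in Optimality Theory (OT) assume that the learner is told the winner. A child hears only an overt form, which may have many parses. This paper extends the convergence theorem of Magri (2011) to that case, for explicitly listed candidates and data consistent with a ranking of $n$ constraints. If the violation vectors of the parses of each overt form have affine dimension at most $d$, a new promotion/demotion model makes $O(n^{2d+2})$ errors and runs in polynomial time, for fixed $d$ and calibrated promotion. A variant handles arbitrary attested sets of dimension at most $d$. By contrast, every deterministic learner that predicts with a single current ranking can be forced into exponentially many errors, already with two parses per form. Under a pseudorandomness assumption, no polynomial-time deterministic learner avoids an exponent linear in $d$.

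**Keywords:** Language acquisition; Hidden structure; Optimality Theory; Online algorithms.

## Description of the model

A child who hears [apla] has evidence that the cluster survives in her language, but she does not hear the syllable boundary. The adult may have produced either of the first two candidates in (1).

(1)

| /apla/ | \*COMPLEX | NOCODA | MAX |
|---|:-:|:-:|:-:|
| [a.pla] | 1 | 0 | 0 |
| [ap.la] | 0 | 1 | 0 |
| [a.pa] | 0 | 0 | 1 |

The child can conclude that MAX outranks one of the two markedness constraints. Whichever of them she demotes might be the one that the adult ranks at the top. Can an error-driven learner be guaranteed to converge quickly on such data? This is the problem of *hidden structure*.

I adopt the framework of Prince and Smolensky (2004), with $n\ge 2$ known constraints. A *candidate* is identified with its vector of violations in $\mathbb N^n$. Candidates with equal vectors are merged and are assumed to share their overt form. A *tableau* $T$ is the finite, explicitly listed set of candidates for a known underlying form. A *ranking* orders the constraints, and thereby orders the candidates lexicographically. The least member of a set of candidates is its *winner*.

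A *datum* consists of a tableau $T$ and a nonempty *attested set* $X\subseteq T$ (Eisner, 2000). It is *consistent* with a ranking if $X$ contains the winner of $T$. The learner sees $T$, produces a candidate, and is then shown $X$. It makes an *error* if its candidate is outside $X$. It *converges* if it makes finitely many errors on every sequence of data consistent with a single ranking. I consider the two settings in (2).

(2) a. *Overt forms.* The learner sees a partition of $T$ into *classes*, each consisting of the parses of one overt form. The attested set is one of the classes.

  b. *Arbitrary attested sets.* The learner sees only $T$. The attested set may be chosen after the learner has answered.

The existing convergence theory for re-ranking rules concerns the case where $X$ is a singleton. The learner gives each constraint a numerical *ranking value*. After an error, it compares the winner with a loser and collects the set $W$ of winner-preferring constraints and the set $L$ of loser-preferring ones. A member of $L$ is *undominated* if no member of $W$ has a strictly larger value. The values are updated as in (3), where $0\le\lambda\le1$.

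(3) a. Subtract $1$ from the value of each undominated member of $L$.

  b. Add $\lambda/|W|$ to the value of each member of $W$.

For $\lambda=0$, the analysis of Tesar and Smolensky (1998) gives at most $n(n-1)/2$ errors from equal initial values. Theorem 1 of Magri (2011) establishes convergence for $\lambda=1$, whereas the larger promotions of Boersma (1997) can prevent it (Pater, 2008). Magri (2012) obtains a quadratic bound for *calibrated* promotion, which here means a fixed $\lambda<1$.

Much less is known when $X$ is not a singleton. Robust Interpretive Parsing guesses the parse by means of the current ranking, and it can fail (Tesar & Smolensky, 2000). Its successors do better in simulations (Jarosz, 2013; Boersma & Pater, 2016). Inconsistency detection (Tesar, 2004) maintains combinations of parses, with no general polynomial bound on their number. Indeed, finding a ranking consistent with given attested sets is NP-hard (Eisner, 2000). A vote among all consistent rankings makes at most $\log_2 n!$ errors in setting (2a), by the argument of Littlestone (1988) that Riggle (2008) applies to OT, but it requires counting those rankings. I know of no earlier guarantee of polynomially many errors in polynomial time, even for two parses per overt form.

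The quantity that governs the problem turns out to be the number of independent ways in which the parses differ. For a nonempty set $Z$ of candidates, let $V(Z)$ be the real vector space spanned by the differences $y-y'$ with $y,y'\in Z$. The *dimension* $\dim Z$ is the dimension of $V(Z)$. It satisfies (4). The second inequality holds because $V(Y\cup Z)$ is spanned by $V(Y)$, $V(Z)$ and one difference between a member of $Y$ and a member of $Z$.

$$\dim Z\le |Z|-1,\qquad \dim(Y\cup Z)\le \dim Y+\dim Z+1.\tag{4}$$

The dimension can be far below the number of parses. If a word has $d$ sites of binary ambiguity whose violations add up, it has up to $2^d$ parses, but their dimension is at most $d$.

The new model assigns ranking values to short fragments of rankings. A *chain* is a sequence of distinct constraints. Each constraint is a coordinate, and hence a linear function on $V(Z)$. A chain is a *basis for* $Z$ if its constraints form a basis of the space of linear functions on $V(Z)$. Such a chain has length $\dim Z$ and distinguishes any two members of $Z$. From each nonempty $Y\subseteq Z$ it therefore *picks* a unique candidate, the least one in the lexicographic order that the chain defines.

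Every chain $\sigma$ has a value $\theta(\sigma)$, initially $0$. The *top* member of a set of chains is the one with the largest value, with ties broken by a fixed order. In setting (2a), the model works as in (5).

(5) a. In a *match* between classes $Y$ and $Y'$, the top basis for $Y\cup Y'$ picks a candidate from $Y\cup Y'$. The class containing that candidate wins.

  b. The model goes through the classes, matching each against the class retained so far and retaining the one that wins. It produces any member of the last class retained.

  c. After an error, the attested class $X$ must have lost a match to some class $X'$. Let $W$ and $L$ consist of the bases for $X\cup X'$ whose pick from $X\cup X'$ lies in $X$ and in $X'$, respectively. The model applies (3) to these two sets of chains.

In (1), for instance, the bases are the six ordered pairs of constraints. The four pairs that contain MAX form $W$, and the other two form $L$. The model thus records the disjunction without choosing a parse.

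The strategy of avoiding an intractable consistency problem by enlarging the hypothesis space goes back to Pitt and Valiant (1988). A match can also be read as a decision list over compound tests, in the manner of Rivest (1987). The contribution here is the use of bases, which ties the length of the tests to the dimension and lets them be arranged in few strata.

The next section proves that model (5) converges, and does so efficiently when the classes have bounded dimension and promotion is calibrated. The following section treats setting (2b). The last section gives lower bounds for learners confined to a ranking and, under a pseudorandomness assumption, for the exponent. All results concern convergence on consistent data. I make no claim about the restrictiveness of the final hypothesis.

## Convergence

Magri's theorem requires fully observed winners. Theorem 1 removes that requirement.

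**Theorem 1** *Suppose that the data in setting (2a) are consistent with some ranking, and that every class of every tableau has dimension at most $d$. Then model (5) makes finitely many errors for every $\lambda\in[0,1]$. For $\lambda<1$, it makes at most*

$$\frac{(2d+1)\,n^{2d+2}}{1-\lambda}\tag{6}$$

*errors. For fixed rational $\lambda$, the time spent on a datum is $n^{O(d+1)}$ times a polynomial in the size of its tableau.* ■

The model need not know $d$, since it stores only the values it has changed. The bound (6) does not depend on the number of candidates, the number of parses or the size of the violation counts.

When $d=0$, the bases in a match are the single constraints that distinguish its two candidates. On two-candidate tableaux with $\lambda=1$, model (5) is then the model of Magri (2011), with equal initial values and an explicit convention for ties.

Fix a ranking consistent with the data, and call it the *target*. Let $r(C)\in\{1,\dots,n\}$ be the position of constraint $C$ in it, with $1$ the highest. A chain is *sorted* if it lists its constraints in the order of the target. Define the *stratum* of a chain $\sigma$ of length $t$ by (7).

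$$j(\sigma)=\begin{cases}\displaystyle\sum_{C\in\sigma}r(C)-\frac{t(t+1)}2&\text{if $\sigma$ is sorted,}\\[2mm] t(n-t)+1&\text{otherwise.}\end{cases}\tag{7}$$

Sorted chains of length $t$ have strata between $0$ and $t(n-t)$. Every chain of length $t$ has $j(\sigma)\le tn$.

The first step is that, for any set of candidates, there is a unique basis of least stratum, and that this basis agrees with the target. The proof is in the Appendix.

**Fact 1** *Every nonempty set $Z$ of candidates has a basis $\sigma_Z$ with the following properties.*

a. *From every nonempty $Y\subseteq Z$, the chain $\sigma_Z$ picks the target's winner of $Y$.*

b. *Every other basis $\sigma$ for $Z$ has $j(\sigma)\ge j(\sigma_Z)+1$.*

c. *For every nonempty $Y\subseteq Z$, the chain $\sigma_Y$ is a subsequence of $\sigma_Z$.* ■

Ambiguous evidence about constraints thus becomes unambiguous evidence about chains, to which the established analysis of rule (3) applies. Fact 2 collects what is needed. Its lower bound is due to Tesar and Smolensky (1998), its conclusion for $\lambda=1$ to Magri (2011), and its counting argument to Magri (2012). For $\lambda=1$, I give a perceptron-style proof in the spirit of Magri (2013).

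**Fact 2** *Let $\Sigma$ be a set of $N$ chains, with strata at most $J$ and initial values $0$. Apply (3) repeatedly to disjoint sets $W,L\subseteq\Sigma$. Assume that at each update some member of $L$ is undominated, and that some $\sigma^*\in W$ has a smaller stratum than every member of $L$. Then $-j(\sigma)\le\theta(\sigma)\le NJ$ always holds. The number of updates is finite if $\lambda=1$, and is at most $\sum_{\sigma\in\Sigma}j(\sigma)/(1-\lambda)$ if $\lambda<1$.* ■

*Proof.* The lower bound holds initially. If it holds before an update that demotes $\sigma$, then at that moment

$$\theta(\sigma)\ \ge\ \theta(\sigma^*)\ \ge\ -j(\sigma^*)\ \ge\ 1-j(\sigma).$$

So it holds after the update as well.

Each update subtracts at least $1$ from the sum of the values and adds $\lambda$. The sum starts at $0$ and stays at least $-\sum_\sigma j(\sigma)$, which gives the count for $\lambda<1$. For every $\lambda\le1$, the sum is never positive and each value is at least $-J$. Hence no value exceeds $NJ$.

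For $\lambda=1$, put $u(\sigma)=(2N^2)^{-j(\sigma)}$ and $\Phi=\sum_\sigma u(\sigma)\theta(\sigma)$. The promotions in an update add at least $u(\sigma^*)/N$ to $\Phi$. The demotions subtract at most $N\cdot u(\sigma^*)/(2N^2)$. Thus $\Phi$ grows by at least $(2N^2)^{-J}/(2N)$ at each update. Since $\Phi\le N^2J$, there are finitely many updates. □

*Proof of Theorem 1.* By (4), the union of two classes has dimension between $1$ and $2d+1$. Let $\Sigma$ be the set of nonempty chains of length at most $2d+1$. Padding a chain with repetitions of its last constraint shows that $N\le n^{2d+1}$. We can take $J=(2d+1)n$.

Consider an update (5c), and let $Z=X\cup X'$. The winner of the tableau lies in $X$, so it is also the winner of $Z$. By Fact 1a, $\sigma_Z\in W$. By Fact 1b, its stratum is smaller than that of every member of $L$. Since $X$ lost the match, the top basis for $Z$ lies in $L$ and is undominated. Fact 2 therefore applies, and gives both convergence and (6).

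A tableau with $m$ candidates requires fewer than $m$ matches. Each match examines at most $N$ chains, by Gaussian elimination and lexicographic comparison. If $\lambda$ has denominator $q$, all values are multiples of $1/(q\cdot N!)$ in $[-J,NJ]$. They therefore have $n^{O(d+1)}$ bits, and the time bound follows. □

For $d=0$, the sum of the strata is exactly $n(n-1)/2$, so the proof recovers the classical bound.

## Arbitrary attested sets

Model (5) relies on knowing beforehand which candidates sound alike. That knowledge is unavailable if, say, different details are missed on different occasions. The possible attested sets then overlap, and a tournament among them need not single out a candidate. Theorem 2 shows that efficient convergence survives. It also places no restriction on candidates outside the attested set.

**Theorem 2** *For every $d$, there is a deterministic error-driven learner for setting (2b) with the following property. If the data are consistent with some ranking and every attested set has dimension at most $d$, it makes at most $(d+1)^2\,4^{d+2}\,n^{2d+3}$ errors. On a tableau with $m$ candidates, it spends time $(mn)^{O(d+1)}$ times a polynomial in the size of the tableau.* ■

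A *cell* of $T$ is the intersection of $T$ with the affine hull of a nonempty set of at most $d+1$ of its candidates. There are at most $m^{d+1}$ cells. Each has dimension at most $d$, and every attested set is contained in one.

The learner first commits to one candidate in each cell, and keeps that commitment in all comparisons made on behalf of that cell. For every chain $\sigma$ of length at most $d$, including the empty chain, let $\Sigma_\sigma$ be the set of chains obtained by inserting at most $d+1$ further constraints into $\sigma$. The learner stores an *outer value* $\eta(\sigma)$, a counter for $\sigma$, and a vector $\theta^\sigma$ of *inner values* indexed by $\Sigma_\sigma$. All of these start at $0$.

For a cell $F$, let $s(F)$ be the top basis for $F$ according to $\eta$, and let $y(F)$ be its pick from $F$. Call a chain *admissible* for an ordered pair of cells $(F,G)$ if it satisfies (8).

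(8) a. It is a basis for $F\cup G$.

  b. It contains $s(F)$ as a subsequence.

  c. It picks $y(F)$ from $F$.

Admissible chains exist. The constraints of $s(F)$ are independent on $V(F)$, hence on $V(F\cup G)$, and can be completed to a basis by appending constraints at the end. By (4), every admissible chain belongs to $\Sigma_{s(F)}$.

Let $y(F,G)$ be the candidate picked from $F\cup G$ by the top admissible chain according to $\theta^{s(F)}$. Call $F$ *stable* if $y(F,G)\in F$ for every cell $G$. If there is a stable cell, the learner chooses the first such $F$ in a fixed enumeration and produces $y(F)$. Otherwise it produces the first candidate of $T$. In either case, an error exposes a wrong comparison.

**Fact 3** *After an error on the attested set $X$, the learner can find cells $F,G$ with $X\subseteq F\cup G$ and $y(F,G)\notin X$.* ■

*Proof.* Suppose that the learner used a stable cell $F$. Take a cell $G\supseteq X$. The candidate $y(F,G)$ lies in $F$, so it is also the pick of the same chain from $F$. By (8c) it equals $y(F)$, which is outside $X$.

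Suppose instead that no cell is stable. Take a cell $F\supseteq X$. Then some cell $G$ has $y(F,G)\notin F$, and so $y(F,G)\notin X$. □

Put $M=2(2d+1)4^dn^{d+2}$. After an error, the learner takes a pair $(F,G)$ from Fact 3, sets $\sigma=s(F)$, and performs (9). Step (9b) is the standard device of giving up a guess once a subordinate learner exceeds its error bound.

(9) a. Apply (3) with $\lambda=0$ to $\theta^\sigma$. Here $W$ and $L$ consist of the admissible chains whose pick from $F\cup G$ lies inside and outside $X$, respectively. Add $1$ to the counter of $\sigma$.

  b. If that counter has reached $M+1$, subtract $1$ from $\eta(\sigma)$, and reset the counter and $\theta^\sigma$ to $0$.

A wrong commitment can spoil the inner values. The outer values nevertheless obey the same lower bound as before.

**Fact 4** *At all times, $\eta(\sigma)\ge-j(\sigma)$ for every chain $\sigma$ of length at most $d$.* ■

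*Proof.* A member of $\Sigma_\sigma$ is determined by the sequence of inserted constraints and their positions. There are at most $n^{d+1}+1\le 2n^{d+1}$ such sequences. Each can be positioned in at most $\binom{2d+1}{d+1}\le4^d$ ways. Every resulting chain has stratum at most $(2d+1)n$. Hence

$$\sum_{\tau\in\Sigma_\sigma}j(\tau)\le M.\tag{10}$$

Suppose that the claim first fails when $\eta(\sigma)$ is lowered. Outer values are integers, so $\eta(\sigma)=-j(\sigma)$ throughout the $M+1$ updates of $\theta^\sigma$ since its last reset, or since the start. Consider one of these updates, with its pair $(F,G)$. As $\sigma$ was the top basis for $F$,

$$-j(\sigma)=\eta(\sigma)\ \ge\ \eta(\sigma_F)\ \ge\ -j(\sigma_F).$$

Fact 1b gives $\sigma=\sigma_F$. Thus $y(F)$ is the target's winner of $F$, and $\sigma_{F\cup G}$ is admissible by Facts 1a and 1c.

Since $X\subseteq F\cup G$, the chain $\sigma_{F\cup G}$ picks the winner of the tableau, and so belongs to $W$. By Fact 1b, its stratum is smaller than that of every member of $L$. By Fact 3, the top admissible chain belongs to $L$, and it is undominated.

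All $M+1$ updates therefore meet the hypotheses of Fact 2. But Fact 2 and (10) allow at most $M$ of them. □

*Proof of Theorem 2.* Each error advances exactly one counter. By Fact 4, the counter of $\sigma$ is reset at most $j(\sigma)\le dn$ times. It is therefore advanced at most $(dn+1)(M+1)\le 2(d+1)nM$ times. There are at most $2n^d$ counters, so the number of errors is at most

$$4(d+1)n^{d+1}M\ \le\ (d+1)^2\,4^{d+2}\,n^{2d+3}.$$

Processing a datum requires examining at most $m^{2d+2}$ pairs of cells, and at most $n^{2d+1}+1$ chains for each pair. □

## Lower bounds

Both learners depart from earlier online models in that their hypothesis need not be a ranking of the original constraints. Theorem 3 shows what adherence to a ranking costs.

Call a deterministic learner a *ranking learner* if it fixes a ranking before each datum and produces that ranking's winner. Its time and memory are unrestricted. This covers deterministic Robust Interpretive Parsing with a totally ordered current ranking, whatever its parser and re-ranking rule.

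**Theorem 3** *For $n\ge3$, every ranking learner can be forced to make $2^{\lfloor(n-1)/2\rfloor}-1$ errors on consistent data in setting (2a), with at most three candidates per tableau and at most two per class. Under the same size restrictions, deciding whether a finite list of data is consistent with some ranking is NP-complete.* ■

On such data, model (5) with $\lambda=0$ makes at most $3n^4$ errors. The second statement bears on a remark of Eisner (2000), that NP-hardness might disappear if attested sets were universally bounded. The proof uses the familiar adversary that eliminates one hypothesis at a time (Angluin, 1988).

*Proof.* Let $k=\lfloor(n-1)/2\rfloor$. Use one constraint $P$ and $2k$ constraints $A_1,\bar A_1,\dots,A_k,\bar A_k$, regarded as the literals of $k$ Boolean variables. A leftover constraint is never violated. Consider the two kinds of data in (11). In each, the attested set is one class and the remaining candidate is the other.

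(11) a. For each $i$, three candidates violate only $A_i$, only $\bar A_i$ and only $P$, once each, as in (1). The first two are attested.

  b. For each nonempty set $K$ of literals, one candidate violates only $P$, once. Another violates exactly the members of $K$, once each. The first is attested.

Datum (11a) is consistent with a ranking exactly when $A_i$ and $\bar A_i$ are not both above $P$. Datum (11b) is consistent exactly when some member of $K$ is above $P$.

For a truth assignment $\alpha$, let $R_\alpha$ rank the true literals above $P$ and the false ones below it. This ranking is consistent with all data (11a). It is consistent with (11b) exactly when $\alpha$ satisfies the clause $K$.

Now inspect the learner's ranking. If it has both $A_i$ and $\bar A_i$ above $P$ for some $i$, present (11a) for that $i$. Otherwise, choose an assignment $\alpha$ that makes every literal above $P$ true, and present (11b) for the set $K$ of literals false under $\alpha$.

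The learner errs in both cases. The first datum excludes none of the rankings $R_\beta$, and the second excludes only $R_\alpha$. After $2^k-1$ errors, some $R_\beta$ is still consistent with all the data presented.

For the second statement, map a CNF formula to all data (11a), together with one datum (11b) for each clause. A satisfying assignment $\alpha$ yields the consistent ranking $R_\alpha$. Conversely, the literals above $P$ in a consistent ranking contain no complementary pair and meet every clause, so they extend to a satisfying assignment. Membership in NP holds because a ranking can be checked directly against explicit tableaux. □

It remains to ask whether the exponent must grow with $d$. Any such obstacle is computational, since the vote among all rankings makes only $O(n\log n)$ errors.

I use assumption (12), a pseudorandomness version of the conjecture of Goldreich (2000) on random local functions. Output length $k^{\Omega(d)}$ for locality $d$ is studied by Applebaum and Lovett (2018) and Applebaum and Raykov (2016). The reduction follows the general method of Daniely and Vardi (2021).

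(12) There is $\gamma>0$ such that, for every sufficiently large $d$, some nonconstant $Q:\{0,1\}^d\to\{0,1\}$ has the following property. Let $z\in\{0,1\}^k$ be uniform and let $h=\lceil k^{\gamma d}\rceil$. Let $I_1,\dots,I_h$ be independent uniform $d$-tuples of distinct indices. No polynomial-time algorithm distinguishes, with advantage at least $1/2$ for all large $k$, the list of pairs $(I_t,Q(z_{I_t}))$ from the same list with independent uniform bits in place of the values of $Q$.

**Theorem 4** *Assume (12), and fix a sufficiently large $d$. Consider a deterministic learner for setting (2a) whose time per datum is polynomial in $n$ and in the size of the data seen so far. For infinitely many $n$, it makes more than $\frac14(n/2)^{\gamma d}$ errors on some consistent sequence whose classes all have dimension at most $d$.* ■

*Proof.* Use the $n=2k$ constraints $A_i,\bar A_i$. Encode $z$ by a ranking that puts $A_i$ above $\bar A_i$ exactly when $z_i=1$.

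For $I=(i_1,\dots,i_d)$, form a tableau with one candidate for each $v\in\{0,1\}^d$. For each position $a$, this candidate violates $A_{i_a}$ once if $v_a=0$, and $\bar A_{i_a}$ once if $v_a=1$. Its overt form is $Q(v)$. The violation vector is an affine function of $v$, so both classes have dimension at most $d$.

The constraints that distinguish $z_I$ from another candidate come in complete pairs $A_i,\bar A_i$, and $z_I$ satisfies the higher member of each pair. Hence $z_I$ is the winner.

Suppose that the learner makes at most $\frac14k^{\gamma d}\le h/4$ errors on all consistent sequences of these data, for all large $k$. Given a list of pairs $(I_t,b_t)$, feed it the corresponding tableaux with attested classes $Q^{-1}(b_t)$. If it exceeds its time bound or fails to answer, use a fixed answer from then on. Accept the list if there are at most $h/4$ errors.

This test runs in polynomial time. It always accepts when $b_t=Q(z_{I_t})$ for all $t$. When the $b_t$ are independent uniform bits, the number of errors is binomial with parameters $h$ and $1/2$, so the probability of acceptance tends to $0$. This contradicts (12). □

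Under (12), the optimal exponent of $n$ for deterministic polynomial-time learners is therefore $\Theta(d)$. This holds in both settings of (2), since a learner for (2b) is also a learner for (2a).

## Appendix: proof of Fact 1

Regard all constraints as linear functions on $V(Z)$. Go through the target from the top, and keep a constraint exactly when it is not a linear combination of the constraints ranked above it. Let $\sigma_Z$ list the constraints kept, in that order. This is the greedy basis of a linear matroid, and part (b) rests on its classical optimality (Gale, 1968; Edmonds, 1971).

At every stage, the constraints kept so far are independent and span the same space as all the constraints seen so far. The $n$ coordinates span all linear functions on $V(Z)$. Thus $\sigma_Z$ is a sorted basis for $Z$.

*Part (a).* Take distinct $y,y'\in Z$, and let $C$ be the highest constraint that distinguishes them. All higher constraints vanish on $y-y'\in V(Z)$, whereas $C$ does not. So $C$ is not a linear combination of them, and it is kept. It is then the first constraint of $\sigma_Z$ that distinguishes $y$ from $y'$. The chain $\sigma_Z$ and the target therefore order $Z$ in the same way.

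*Part (b).* Let $r_1<\dots<r_t$ be the target positions of the constraints in $\sigma_Z$. Let $s_1<\dots<s_t$ be those of the constraints in another basis $\sigma$. The constraints at positions smaller than $r_i$ span a space of dimension $i-1$. The constraints at positions $s_1,\dots,s_i$ are independent. Hence $s_i\ge r_i$ for every $i$.

If $\sigma$ is sorted and differs from $\sigma_Z$, one of these inequalities is strict, and (7) gives $j(\sigma)\ge j(\sigma_Z)+1$. If $\sigma$ is not sorted, then $j(\sigma)=t(n-t)+1\ge j(\sigma_Z)+1$.

*Part (c).* Since $V(Y)\subseteq V(Z)$, a linear relation among constraints that holds on $V(Z)$ also holds on $V(Y)$. Every constraint discarded for $Z$ is thus discarded for $Y$. As both chains are sorted, $\sigma_Y$ is a subsequence of $\sigma_Z$. □
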